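\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\proj}{\mathsf{proj}}
\newcommand{\opt}{^\star}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\cp}{\stackrel{p}{\to}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Averaged Stochastic Gradient Methods on a Fixed Sample:\\[2pt]
Asymptotic Normality in Any Order, for Nonsmooth Losses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

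\begin{abstract}
Asi, Duchi and Javidbakht proved that averaged noisy stochastic gradient descent on a fixed sample is asymptotically normal when the losses have Lipschitz Hessians, records are drawn with replacement, and the noise is independent across steps. We remove all three requirements at once. For uniformly Lipschitz convex losses with a locally smooth population risk, we prove a finite-sample linear expansion of the averaged iterate that holds for every data-independent schedule and every noise sequence. The limit law depends on the schedule only through how often each record is used, unless records are reused in long bursts. We determine the critical burst length up to logarithmic factors. With correlated noise, a private method is then asymptotically efficient after any fixed number of passes, in any order. For sampling with replacement we also allow heavy tails, obtaining a theorem that contains the original one.
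\end{abstract}

\section{Introduction}

Stochastic gradient methods are often analyzed as if each step saw a new observation, but they are usually run on a fixed sample that they revisit. Asi, Duchi and Javidbakht~\cite[Theorem 1]{ADJ} extended the central limit theorem of Polyak and Juditsky~\cite{PJ} to this setting in order to analyze private learning. Suppose that each of $k\sim\gamma n$ steps draws one of $n$ records uniformly at random and adds independent noise with covariance $\sigma^2\Sigma_z$ to its gradient. They show that for smooth convex losses the averaged iterate satisfies
\begin{equation}\label{eq:adj}
\sqrt n(\bar\theta_k-\theta\opt)\cd
\N\Big(0,\;H^{-1}\Big[\Big(1+\frac1\gamma\Big)\Sigma+\frac{\sigma^2}{\gamma}\Sigma_z\Big]H^{-1}\Big),
\end{equation}
where $H$ is the Hessian of the population risk at its minimizer $\theta\opt$ and $\Sigma$ is the gradient covariance there.

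This leaves out much of what is done in practice. Implementations shuffle or cycle through the data, and in federated learning the order is set by which devices are available. Private methods designed for such orders correlate their noise over time~\cite{Kairouz}. Quantile and hinge losses, whose bounded subgradients suit them to privacy, have no useful Hessian. Moreover, both terms by which \eqref{eq:adj} exceeds the optimal covariance $H^{-1}\Sigma H^{-1}$~\cite{DR} come from the independence assumptions.

We give one expansion that covers all of these cases (Theorem~\ref{thm:main}). Let $p_i$ be the fraction of steps that use record $X_i$, let $\bar z$ be the average of the added noise, and let $g$ be a subgradient of the loss. Then
\[
\bar\theta_k-\theta\opt\approx-H^{-1}\Big(\sum_{i=1}^np_i\,g(\theta\opt;X_i)+\bar z\Big),
\]
with an explicit error bound. The order and the noise may be chosen by an adversary who does not see the data. In particular, take stepsizes proportional to $t^{-\beta}$ with $\beta\in(\frac12,1)$, add no noise, and use each record $M$ times. Then \emph{every} order gives an efficient estimator until $M$ reaches $n^{(2\beta-1)/(2-2\beta)}$, up to logarithmic factors. Beyond this point, some order is not even $\sqrt n$-consistent.

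The difficulty is that neither of the usual tools applies. Under a fixed order the gradient errors are not martingale differences, because the iterate already depends on the next record. For smooth losses one could control this dependence by stability~\cite{HRS}, but subgradient steps are discontinuous and can separate nearby trajectories~\cite{BFGT}. We show that the trajectories nevertheless synchronize. A trajectory that has passed near few kinks of the losses barely moves when several records are resampled. It is therefore nearly independent of those records, and so is unlikely to pass near their kinks. A stopping argument removes the circularity in this reasoning.

The closest extension of \eqref{eq:adj} is by Xia, Zhang and Cai~\cite{XZC}, who treat minibatches, the regime $k/n\to\infty$, and confidence intervals. Chen, Wang and Xia~\cite{CWX} let a random walk move among finitely many clients. Both assume twice differentiable losses, freshly randomized minibatches, and independent noise. Emmanouilidis et al.~\cite{EVV} prove limit theorems for constant-step random reshuffling on a fixed finite sum. For nonsmooth problems, normality is known when each step uses new data~\cite{DDJ,FXY}. Chen, Fu, Tu and Zhang~\cite{CFTZ} obtain a linear expansion for \emph{full-batch} subgradient methods on a fixed sample, by transferring the smoothness of the population risk to the empirical risk. They allow growing dimension, which we do not. We need a similar transfer along the trajectory of an incremental method. To our knowledge, the published literature does not give the limit law for nonsmooth losses even for two cyclic passes.

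Section~\ref{sec:setting} defines the iteration and two numbers that summarize its schedule and noise. Section~\ref{sec:results} gives the expansion, its sharpness, the heavy-tailed theorem, and the application to privacy. Proofs are in the appendices.

\section{Stochastic approximation on a fixed sample}\label{sec:setting}

\subsection{Losses and iterates}

Let $X_1,\dots,X_n$ be i.i.d.\ from $P$, and let the risk $L(\theta)=\E[\ell(\theta;X)]$ be finite. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{ass}
The set $\Theta\subset\R^d$ is compact and convex. Each $\ell(\cdot;x)$ is convex and $G(x)$-Lipschitz on $\R^d$, with $\E[G(X)^2]<\infty$. The risk $L$ has a minimizer $\theta\opt$ in the interior of $\Theta$ and a Lipschitz Hessian near $\theta\opt$, and $H=\nabla^2L(\theta\opt)\succ0$.
\end{assumption}

We define the losses on $\R^d$ because noise can move the iterates out of $\Theta$, as it can in~\cite{ADJ}. A convex Lipschitz function on $\Theta$ always extends with the same constant. Assumption~\ref{ass} covers, for example, quantile regression with bounded covariates, an integrable response with a bounded Lipschitz conditional density, and nonsingular $H$.

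Fix a measurable selection $g(\theta;x)\in\partial\ell(\theta;x)$ and let $\Sigma=\mathrm{Cov}(g(\theta\opt;X))$. A \emph{schedule} is an array of weights $w_{ti}\ge0$ with $\sum_{i=1}^nw_{ti}=1$ for each step $t\le k$. Given a schedule, noise vectors $z_1,\dots,z_k$, a fixed $\theta_1\in\Theta$, and stepsizes $\alpha_t=\alpha_0t^{-\beta}$ with $\beta\in(0,1)$, we iterate
\begin{equation}\label{eq:iter}
\theta_{t+1}=\proj_\Theta\big(\theta_t-\alpha_tg_t(\theta_t)\big)-\alpha_tz_t,
\qquad g_t(\theta)=\sum_{i=1}^nw_{ti}\,g(\theta;X_i).
\end{equation}
We write $\bar\theta_k=\frac1k\sum_{t\le k}\theta_t$, $\bar z=\frac1k\sum_{t\le k}z_t$, $p_i=\frac1k\sum_{t\le k}w_{ti}$ and $p_{\max}=\max_ip_i$. The method of~\cite{ADJ} is the case in which each step puts all its weight on an independent uniform index and the $z_t$ are i.i.d.

\subsection{Schedules and noise}

\begin{definition}
With $I$ ranging over the intervals of $\{1,\dots,k\}$, the \emph{burstiness} of the schedule and the \emph{size} of the noise are
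\[
m=\max\Big\{1,\;\max_{i,I}\Big(\sum_{t\in I}w_{ti}-\frac{2|I|}n\Big)\Big\},
\qquad
s=\max_I\frac1{\sqrt{|I|}}\Big|\sum_{t\in I}z_t\Big|.
\]
\end{definition}

Thus $m$ bounds the amount by which a record can exceed twice its even share of an interval. If no record is used more than $M$ times, then $m\le M$ in any order. Independent $\N(0,\sigma^2I)$ noise has $s=O_P(\sigma\sqrt{\log k})$.

\begin{example}[Epochs]\label{ex:epochs}
Suppose that each epoch of $n$ steps follows some permutation of the records, as in cyclic order, single shuffling or random reshuffling. An interval $I$ meets at most $|I|/n+2$ epochs, so $m\le2$. If $k/n\to\gamma$ with fractional part $f$, then $n\sum_ip_i^2\to1+f(1-f)/\gamma^2$.
\end{example}

\begin{example}[Sampling with replacement]\label{ex:iid}
The number $N$ of uses of a given record in $I$ satisfies $\E e^N\le e^{2|I|/n}$, so $m=O_P(\log(nk))$ by a union bound. If $k/n\to\gamma$, then $n\sum_ip_i^2\cp1+1/\gamma$.
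\end{example}

\section{Asymptotic normality and private estimation}\label{sec:results}

\subsection{An expansion for every schedule}

Our main result is the following; its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $G(x)\equiv G$. There is a constant $C$, depending only on $(\ell,P,\Theta,\alpha_0,\beta)$, with the following property. For all $n,k\ge1$, every deterministic schedule and every deterministic noise sequence,
\begin{equation}\label{eq:main}
\E\Big|\bar\theta_k-\theta\opt+H^{-1}\Big(\sum_{i=1}^np_i\,g(\theta\opt;X_i)+\bar z\Big)\Big|
\le C\Big(\rho^2+\frac{\rho}{k\alpha_k}+\sqrt{\rho\,p_{\max}}\Big),
\end{equation}
where $\rho^2=(m\alpha_k+1/n)\log^3(enk)+s^2\alpha_k$.
\end{theorem}

If $k\asymp n$ and $m,s$ are polylogarithmic, the bound is $n^{-\beta}+n^{\beta/2-1}+n^{-1/2-\beta/4}$ up to logarithms. This is $o(n^{-1/2})$ on the whole range $\beta\in(\frac12,1)$ of~\cite{ADJ}, and it is $n^{-2/3}$ at $\beta=\frac23$. Conditioning extends the theorem to random schedules and noise.

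\begin{corollary}\label{cor:clt}
Let the losses be as in Theorem~\ref{thm:main}, and let $n\to\infty$ with $n=O(k)$ and $k\le n^{O(1)}$. Let the schedule and noise be jointly independent of the sample, with $m+s^2=O_P(\frac kn\log^{O(1)}n)$ and
\begin{equation}\label{eq:cond}
\sqrt n\,\alpha_k\,(m\log^3n+s^2)\cp0 .
\end{equation}
If $n\sum_ip_i^2\cp\kappa$ for a constant $\kappa$ and $\sqrt n\,\bar z\cd\N(0,\Gamma)$, then
\[
\sqrt n(\bar\theta_k-\theta\opt)\cd\N\big(0,H^{-1}(\kappa\Sigma+\Gamma)H^{-1}\big).
\]
\end{corollary}

Example~\ref{ex:iid} with Gaussian noise gives \eqref{eq:adj}, now for nonsmooth losses. Example~\ref{ex:epochs} with a whole number of epochs gives $\kappa=1$, so the term $\Sigma/\gamma$ disappears.

\subsection{The critical number of passes}

Suppose that there is no noise and that each record is used exactly $M$ times, so that $k=Mn$. By Corollary~\ref{cor:clt}, every order attains the covariance $H^{-1}\Sigma H^{-1}$ if $\sqrt nM\alpha_k\log^3n\to0$. The next result, proved in Appendix~\ref{app:lower}, shows that at most the logarithm can be removed.

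\begin{proposition}\label{prop:lower}
Let $\alpha_0\le\frac14$. There is a one-dimensional problem satisfying the assumptions of Theorem~\ref{thm:main} with the following property. If each record in turn is used $M\ge2$ times in a row, without noise, then
\[
\E[\bar\theta_k]-\theta\opt\ge c\min\{1,M\alpha_k\}
\quad\text{and}\quad \mathrm{Var}(\bar\theta_k)\le C/n,
\]
where $c,C>0$ do not depend on $n$ or $M$. Hence $\sqrt n(\bar\theta_k-\theta\opt)\cp\infty$ if $\sqrt nM\alpha_k\to\infty$.
\end{proposition}

Since $\sqrt nM\alpha_k=\alpha_0M^{1-\beta}n^{1/2-\beta}$, this gives the threshold stated in the introduction. The linear term in \eqref{eq:main} has mean zero here, so the proposition also shows that the term $m\alpha_k$ in $\rho^2$ is necessary.

\subsection{Heavy tails under sampling with replacement}

Theorem~\ref{thm:main} assumes bounded subgradients, as private methods do, whereas \eqref{eq:adj} needs only second moments. Under sampling with replacement we can keep this generality and still allow nonsmooth losses. Define the oscillation
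\[
\omega(\theta,r;x)=\mathrm{diam}\bigcup_{|y-\theta|\le r}\partial\ell(y;x).
\]

\begin{theorem}\label{thm:iid}
Let Assumption~\ref{ass} hold, and suppose that for some $C,\chi>0$,
\begin{equation}\label{eq:osc2}
\E[\omega(\theta,r;X)^2]\le Cr^{\chi}\quad\text{for all $\theta$ near $\theta\opt$ and all small $r$.}
\end{equation}
Let each step use an independent uniform index, and let $z_t=\sigma_nZ_t$, where the $Z_t$ are i.i.d., independent of the sample and the indices, with mean zero and covariance $\Sigma_z$. If
\[
k/n\to\gamma\in(0,\infty],\qquad n\sigma_n^2/k\to\tau^2<\infty,\qquad \sqrt n\,\alpha_k(1+\sigma_n^2)\to0,
\]
then $\sqrt n(\bar\theta_k-\theta\opt)\cd\N\big(0,H^{-1}[(1+1/\gamma)\Sigma+\tau^2\Sigma_z]H^{-1}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:iid}. Condition \eqref{eq:osc2} is automatic if $\E[G(X)^q]<\infty$ for some $q>2$, by Lemma~\ref{lem:osc} below and H\"older's inequality. It holds with $\chi=2$ under the assumptions of~\cite{ADJ}, which also make $\nabla^2L$ Lipschitz near $\theta\opt$. Taking $\beta>\frac12$ and $\sigma_n\to\sigma$ therefore recovers their Theorem~1. Theorem~\ref{thm:iid} also permits $\beta\le\frac12$ when $k$ is large enough.

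\subsection{An efficient private method in any order}

Suppose that neighboring samples differ in one position, where a record $x$ is replaced by some $x'$ with $\sup_\theta|g(\theta;x)-g(\theta;x')|\le\Delta$. For user-level privacy we may take $\Delta=2G$. For the element-level loss of~\cite{ADJ}, built from an $\mathsf L_0$-Lipschitz convex loss, element-level privacy corresponds to $\Delta=2\mathsf L_0$.

We use the binary tree mechanism~\cite{CSS,DNPR}, which Kairouz et al.~\cite{Kairouz} used for private training without sampling or shuffling. Draw independent $N_J\sim\N(0,\sigma^2I)$ for the dyadic intervals $J\subset\{1,\dots,k\}$. Define the noise by letting $z_1+\dots+z_t$ be the sum of the $N_J$ over the dyadic decomposition of $\{1,\dots,t\}$.

\begin{corollary}\label{cor:private}
Let the losses be as in Theorem~\ref{thm:main}. Fix $\beta\in(\frac12,1)$, $\varepsilon>0$ and an integer $M\ge1$, and let $\delta\in(0,1)$ satisfy $\log\frac1\delta=O(\log n)$. Use each record exactly $M$ times, in any public order, with tree noise of variance
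\[
\sigma^2=M^2\Delta^2(1+\log_2k)\Big(\frac1\varepsilon+\frac{2\log(1/\delta)}{\varepsilon^2}\Big).
\]
Then $(\theta_1,\dots,\theta_k)$ is $(\varepsilon,\delta)$-differentially private, and $\sqrt n(\bar\theta_k-\theta\opt)\cd\N(0,H^{-1}\Sigma H^{-1})$.
\end{corollary}

The privacy calculation is standard; our contribution is the limit law. Both excess terms in \eqref{eq:adj} vanish after $O(n)$ subgradient evaluations. For comparison, \cite[Corollary 1]{XZC} obtains this covariance for smooth losses with $n^l$ steps, $1<l<2$, using secret random sampling. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Discussion}

To first order, an averaged subgradient method only counts how often it sees each record and adds up its noise. The order matters through a bias of size up to $m\alpha_k$, and the individual losses need not be smooth. Our results have three limitations. The constants depend on the dimension. A factor $\log^3n$ separates \eqref{eq:cond} from Proposition~\ref{prop:lower}. Finally, we treat arbitrary schedules only for bounded subgradients, and we do not know which moment conditions suffice in their place.

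\appendix

\section{Preliminaries}\label{app:prelim}

Translate so that $\theta\opt=0$, and let $\B_r$ be the closed ball of radius $r$ about $0$. Fix $R,D,\lambda,K>0$ such that $\B_{8R}\subset\Theta\subset\B_D$ and such that, on $\B_{8R}$, the Hessian of $L$ is Lipschitz with $\lambda I\preceq\nabla^2L\preceq KI$. On this ball $\E g(\theta;X)=\nabla L(\theta)$, since $\E g(\theta;X)\in\partial L(\theta)$. Constants $c,C$ may change from line to line, but never depend on $n$, $k$, the schedule or the noise sequence. The vector on the left of \eqref{eq:main} is $H^{-1}\mathcal R$, where
\[
\mathcal R=\frac1k\sum_{t=1}^k\big(H\theta_t+g_t(0)+z_t\big).
\]

\begin{lemma}\label{lem:osc}
After enlarging $K$, we have $\E\,\omega(\theta,r;X)\le Kr$ for all $\theta\in\B_{4R}$ and $r>0$.
\end{lemma}
\begin{proof}
The function $f(y)=\ell(\theta+y;X)-\ell(\theta;X)-\langle g(\theta;X),y\rangle$ is convex and nonnegative. Let $h=2\sqrt d\,r$, so that $\B_{2r}$ lies in the convex hull of the points $\pm he_j$. For $|y|\le r$ and $0\ne v\in\partial f(y)$,
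\[
r|v|\le f(y+rv/|v|)\le\sum_{j=1}^d\big(f(he_j)+f(-he_j)\big).
\]
So $\omega(\theta,r;X)$ is at most $2/r$ times the right side, whose mean is at most $dKh^2$ when $h\le4R$. When $h>4R$, use $\omega\le2G(X)$.
\end{proof}

We need two further elementary facts. First, let $\mathcal C\supset\B_R$ be closed and convex, and let $\nu=v-\proj_{\mathcal C}(v)$. Then $\langle\nu,\proj_{\mathcal C}(v)-y\rangle\ge0$ for all $y\in\B_R$, so
\begin{equation}\label{eq:proj}
|\proj_{\mathcal C}(v)|^2\le|v|^2-2R|\nu|.
\end{equation}
Second, let $r_t^2=c_1\alpha_t+c_2$ for any $c_1,c_2\ge0$, and suppose that $|\theta_t|\le Cr_t$ for $j\le t\le k+1$. Then
\begin{equation}\label{eq:abel}
\frac1k\sum_{t=1}^kr_t^2\le Cr_k^2,
\qquad
\Big|\sum_{t=j}^k\frac{\theta_t-\theta_{t+1}}{\alpha_t}\Big|
\le\frac{|\theta_j|}{\alpha_j}+\frac{|\theta_{k+1}|}{\alpha_k}
+\sum_{t=j+1}^k|\theta_t|\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\le\frac{Cr_k}{\alpha_k}.
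\end{equation}
Here we used $r_t^2\le r_k^2\alpha_t/\alpha_k$ for $t\le k$, and $\alpha_t^{1/2}(\alpha_t^{-1}-\alpha_{t-1}^{-1})\le2(\alpha_t^{-1/2}-\alpha_{t-1}^{-1/2})$. If only $\E|\theta_t|\le Cr_t$, the same bound holds in expectation.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Lambda=\log(enk)\ge1$ and $\rho_t^2=\Lambda^3(m\alpha_t+1/n)+s^2\alpha_t$, so that $\rho=\rho_k$. For $t>k$ set $w_{ti}=1/n$ and $z_t=0$; this increases neither $m$ nor $s$. Let $X_1',\dots,X_n'$ be an independent copy of the sample. For $S\subset\{1,\dots,n\}$, a superscript $S$ on a trajectory means that it is computed with $X_i'$ in place of $X_i$ for all $i\in S$. We abbreviate $\{i\}$ and $\{i,j\}$ to $i$ and $ij$.

\paragraph{Blocks.}
Fix $a\in(0,\frac14]$ so small that
\begin{equation}\label{eq:a}
\epsilon:=16Ka\le\tfrac18,\qquad 8aG\le\min\{1,R\},\qquad 4(32K^2+1)a\le\lambda,\qquad 48G^2a\le\lambda R^2 .
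\end{equation}
Let $c_0\le\min\{R/2,\sqrt a\}$ be a small positive constant, chosen after $a$. Let $t_0$ be the first $t$ with $\rho_t\le c_0$. Since $\alpha_t\le\rho_t^2\le a$ for $t\ge t_0$, we can partition these times into \emph{blocks} $I=[b,b')$ with $A:=\sum_{t\in I}\alpha_t\in[a,2a]$. Let $t_1$ be the first block start that is at least $2t_0$. If $t_0$ does not exist, set $t_1=\infty$.

We have $t_0\ge(\alpha_0/c_0^2)^{1/\beta}$. Because $\beta<1$, as $c_0\to0$ the ratios $b'/b$ tend to $1$ uniformly, and the number of blocks before $t_1$ tends to infinity. For small $c_0$, therefore,
\begin{equation}\label{eq:slow}
b'\le2b,\qquad \rho_{b'}^2\ge(1-\lambda a/4)\rho_b^2,\qquad \rho_t\ge c_0/3\ \text{ for }t\le t_1 .
\end{equation}
The last bound uses $t_1\le4t_0\le8(t_0-1)$.

For a block $I=[b,b')$ and $b\le t\le b'$, define
\[
v_i=\sum_{j\in I}\alpha_jw_{ji},\qquad \eta=m\alpha_b+\frac1n,\qquad \zeta_t=\sum_{b\le j<t}\alpha_jz_j .
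\]
For $0<y<\alpha_b$, the set $\{j\in I:\alpha_j>y\}$ is an interval, and its length $N(y)$ satisfies $\int_0^{\alpha_b}N(y)\,dy=A$. Integrating the definitions of $m$ and $s$ over $y$, and using Cauchy--Schwarz, gives
\begin{equation}\label{eq:load}
v_i\le m\alpha_b+\frac{2A}n\le\eta,\qquad
|\zeta_t|\le s\int_0^{\alpha_b}\sqrt{N(y)}\,dy\le s\sqrt{\alpha_bA}\le\rho_b\le c_0 .
\end{equation}
Also $\sum_iv_i=A$, $\sum_iv_i^2\le\eta$ and $\Lambda^3\eta\le\rho_b^2$.

\paragraph{Paths.}
A \emph{$u$-path} on the block is any sequence $(x_t)_{b\le t\le b'}$ with $x_b\in\B_{2R}$ and
\[
\Big|x_t-x_b+\sum_{b\le j<t}\alpha_j\big(g_j(x_j)+z_j\big)\Big|\le u\quad\text{for all }t .
\]
For $y\in\B_{2R}$, let $(y_t)$ be the $0$-path started at $y$. It stays in $\B_{3R}$ for every sample, since $2aG+c_0\le R$. By \eqref{eq:load}, the resampled trajectory $(y_t^S)$ is a $2G|S|\eta$-path for the original sample. If $\theta_b\in\B_{2R}$, then by induction the projection in \eqref{eq:iter} is inactive throughout the block, and $(\theta_t)$ is a $0$-path.

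The oscillation accumulated along $(y_t)$ is
\[
\Omega_t(y,r)=\sum_{b\le j<t}\alpha_j\sum_iw_{ji}\,\omega(y_j,r;X_i),\qquad \Omega=\Omega_{b'} .
\]
It controls all nearby paths at once. If $(x_t)$ is a $u$-path with $|x_b-y|+u\le r/2$, then
\begin{equation}\label{eq:tube}
\Omega_t(y,r)\le r/2\quad\Longrightarrow\quad
|(x_t-y_t)-(x_b-y)|\le u+\Omega_t(y,r)\ \text{ and }\ |x_t-y_t|\le r .
\end{equation}
This follows by induction on $t$, since $\Omega_t$ is nondecreasing and $|x_j-y_j|\le r$ implies $|g(x_j;X_i)-g(y_j;X_i)|\le\omega(y_j,r;X_i)$.

The proof rests on four lemmas, which we prove in Appendices~\ref{app:kinks}--\ref{app:stable}.

\begin{lemma}\label{lem:kinks}
For each block and each fixed $y\in\B_{2R}$ and $r>0$,
$\P(\Omega(y,r)>\epsilon r)\le2^{1-\epsilon r/(4G\eta)}$.
\end{lemma}

\begin{lemma}\label{lem:contract}
For each block, with probability at least $1-e^{-10\Lambda}$, the following hold simultaneously for all $u\ge0$ and all pairs of $u$-paths $x,\tilde x$:
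\[
\max_t|x_t-\tilde x_t|\le2|x_b-\tilde x_b|+C(u+\rho_b^2),\qquad
|x_{b'}-\tilde x_{b'}|\le\Big(1-\frac{\lambda a}2\Big)|x_b-\tilde x_b|+C(u+\rho_b^2).
\]
\end{lemma}

\begin{lemma}\label{lem:local}
With probability at least $1-ke^{-10\Lambda}$, we have $\theta_b\in\B_{2R}$ at every block start $b\in[t_1,k]$.
\end{lemma}

\begin{lemma}\label{lem:stable}
If $t_1\le k$, there is an event $\mathcal G$ with $\P(\mathcal G^c)\le n^{-2}$ on which no projection is active in steps $t_1,\dots,k$ and, for a constant $C_\star$,
\[
|\theta_t^S|\le\min\{3R,C_\star\rho_t\},\qquad|\theta_t^S-\theta_t^{S'}|\le C_\star\rho_t^2
\qquad\text{for all }|S|,|S'|\le2,\ t_1\le t\le k+1 .
\]
\end{lemma}

\paragraph{Reduction to one sum.}
We always have $|\theta_t|\le D+2s\alpha_t$. Also $s\sqrt T\le\sum_{t\le T}s/\sqrt t\le C\sum_{t\le T}\rho_t$. Hence, for every $T\le k$,
\begin{equation}\label{eq:crude}
\Big|\sum_{t\le T}\big(H\theta_t+g_t(0)+z_t\big)\Big|\le C\sum_{t\le T}(1+\rho_t).
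\end{equation}
By \eqref{eq:slow} and \eqref{eq:abel}, the steps $t<t_1$ thus contribute at most $C\rho^2$ to $|\mathcal R|$. This proves the theorem if $t_1>k$, so assume $t_1\le k$. Since $\rho^2\ge1/n$, \eqref{eq:crude} also gives $\E[|\mathcal R|\ind_{\mathcal G^c}]\le C(1+\rho)n^{-2}\le C\rho^2$.

Let $\psi(\theta;x)=g(\theta;x)-g(0;x)-\nabla L(\theta)$. On $\mathcal G$, for $t_1\le t\le k$,
\[
H\theta_t+g_t(0)+z_t=\frac{\theta_t-\theta_{t+1}}{\alpha_t}-\big(\nabla L(\theta_t)-H\theta_t\big)-\sum_iw_{ti}\psi(\theta_t;X_i).
\]
By \eqref{eq:abel} and $|\nabla L(\theta_t)-H\theta_t|\le C\rho_t^2$, the first two terms contribute at most $C\rho/(k\alpha_k)+C\rho^2$ to $|\mathcal R|$.

\paragraph{The remaining sum.}
We use a leave-two-out second moment calculation, familiar from the stability literature~\cite{FV}. Let $\phi_t^S$ be the projection of $\theta_t^S$ onto the ball of radius $\min\{3R,C_\star\rho_t\}$. It is independent of $(X_i)_{i\in S}$ and equals $\theta_t^S$ on $\mathcal G$. Set
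\[
U_i^S=\frac1k\sum_{t=t_1}^kw_{ti}\,\psi(\phi_t^S;X_i),\qquad
V_i^S=\frac1k\sum_{t=t_1}^kw_{ti}\big[\omega(\phi_t^S,C_\star\rho_t^2;X_i)+KC_\star\rho_t^2\big].
\]
We must bound $\sum_iU_i^\emptyset$ on $\mathcal G$. We always have $|U_i^S|\le3Gp_i$, and on $\mathcal G$ we have $|U_i^{S'}-U_i^S|\le V_i^S$.

Let $i\in S$ and condition on all variables other than $X_i$. Then $U_i^S$ has mean zero. By Lemma~\ref{lem:osc}, $V_i^S$ has mean at most $Ch_i$, where $h_i=\frac1k\sum_{t\le k}w_{ti}\rho_t^2$ and $\sum_ih_i\le C\rho^2$. In particular,
\[
\E\Big[\ind_{\mathcal G}\sum_i|U_i^\emptyset-U_i^i|\Big]\le C\rho^2 ,
\]
and it remains to bound $\E|\sum_iU_i^i|^2$.

For fixed $\phi\in\B_{3R}$ we have $\E|\psi(\phi;X)|^2\le2G\,\E|g(\phi;X)-g(0;X)|\le2GK|\phi|$. By Cauchy--Schwarz, the diagonal terms therefore satisfy
\[
\sum_i\E|U_i^i|^2\le C\sum_ip_i\,\frac1k\sum_{t\le k}w_{ti}\rho_t\le C\rho\,p_{\max}.
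\]
Now let $i\ne j$. The variable $U_i^{ij}$ does not depend on $X_j$, and $U_j^{ij}$ does not depend on $X_i$. So $\langle U_i^{ij},U_j^j\rangle$, $\langle U_i^i,U_j^{ij}\rangle$ and $\langle U_i^{ij},U_j^{ij}\rangle$ all have mean zero, and
\[
\E\langle U_i^i,U_j^j\rangle=\E\langle U_i^i-U_i^{ij},\,U_j^j-U_j^{ij}\rangle
\le\E[V_i^{ij}V_j^{ij}]+Cp_ip_jn^{-2}\le Ch_ih_j+Cp_ip_j\rho^4 .
\]
The last step uses that $V_i^{ij}$ and $V_j^{ij}$ are independent given $(\phi_t^{ij})_t$. Summing gives $\E|\sum_iU_i^i|^2\le C(\rho\,p_{\max}+\rho^4)$, which proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:kinks}}\label{app:kinks}

We apply the symmetric polynomial method of Schmidt, Siegel and Srinivasan~\cite{SSS} to the stopped sums
\[
W_i=\sum_{t\in I}\alpha_tw_{ti}\,\omega(y_t,r;X_i)\,\ind\{\Omega_t(y,r)\le r/2\}\in[0,2G\eta].
\]
Either $\sum_iW_i=\Omega(y,r)$ or $\sum_iW_i>r/2$. So $\Omega(y,r)>\epsilon r$ implies $\sum_iW_i>\epsilon r$.

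Let $q=\lfloor\epsilon r/(4G\eta)\rfloor$; we may assume $q\ge1$. If $|S|=q$, then $(y_t^S)$ is an $(r/2)$-path started at $y$. By \eqref{eq:tube}, $|y_t^S-y_t|\le r$ whenever the indicator in $W_i$ equals one. Hence, with no exceptional event,
\[
W_i\le\sum_{t\in I}\alpha_tw_{ti}\,\omega(y_t^S,2r;X_i).
\]
Given $(y_t^S)$, the right sides for $i\in S$ are independent, and Lemma~\ref{lem:osc} bounds their means by $2Krv_i$. Thus $\E\prod_{i\in S}W_i\le\prod_{i\in S}2Krv_i$.

Let $Q$ be the sum of $W_{i_1}\cdots W_{i_q}$ over ordered tuples of distinct indices. Then $\E Q\le(2KrA)^q\le(\epsilon r/4)^q$. On the other hand, summing over one index at a time gives
\[
Q\ge\Big(\sum_iW_i-2G\eta(q-1)\Big)_+^q,
\]
which is at least $(\epsilon r/2)^q$ when $\sum_iW_i>\epsilon r$. By Markov's inequality this event has probability at most $2^{-q}$. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}

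\paragraph{Concentration for two fixed starting points.}
Let $q\ge4$ be an even integer in $[C_1\Lambda,C_1\Lambda+2]$ and let $r_0=C_0\Lambda^2\eta$. Here $C_1$ and then $C_0\ge\max\{1,16G\}$ are large constants. Fix $y,\tilde y\in\B_{2R}$ and put $r=2|y-\tilde y|+r_0$. Let $\mathcal E$ be the event that
\[
\Omega(y,r_0)\le\epsilon r_0,\qquad\Omega(\tilde y,r_0)\le\epsilon r_0,\qquad\Omega(y,r)\le\epsilon r .
\]
By Lemma~\ref{lem:kinks} and $r_0\ge1/n$, a large $C_0$ ensures $2\P(\mathcal E^c)\le e^{-\Lambda q}\le r_0^q$. On $\mathcal E$, \eqref{eq:tube} gives, for all $t$ and $i$,
\begin{equation}\label{eq:close}
|y_t-y_t^i|\le r_0,\qquad|\tilde y_t-\tilde y_t^i|\le r_0,\qquad|y_t-\tilde y_t|\le r .
\end{equation}

Let $\xi(\theta;x)$ be one coordinate of $g(\theta;x)-\nabla L(\theta)$, so that $|\xi|\le2G$. Define
\[
Y_i=\sum_{t\in I}\alpha_tw_{ti}\big[\xi(y_t;X_i)-\xi(\tilde y_t;X_i)\big],\qquad
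Y_i'=\sum_{t\in I}\alpha_tw_{ti}\big[\xi(y_t^i;X_i)-\xi(\tilde y_t^i;X_i)\big].
\]
Let $F=\sum_iY_i$, and let $F^i$ be $F$ with $X_i$ replaced by $X_i'$ everywhere. Given all variables other than $X_i$, the variable $F^i$ is fixed and $Y_i'$ has mean zero.

On $\mathcal E$ we have
\begin{equation}\label{eq:three}
\sum_i|Y_i-Y_i'|\le r_0/2,\qquad\max_i|F-F^i|\le r_0,\qquad\sum_i|Y_i'|\le r .
\end{equation}
To see this, note that moving the argument of $\xi(y_t;X_j)$ by at most $r_0$ within $\B_{3R}$ changes it by at most $\omega(y_t,r_0;X_j)+Kr_0$, and likewise for $\tilde y_t$. Summed with weights $\alpha_tw_{tj}$ over both paths, these bounds total at most $2(\epsilon+KA)r_0\le r_0/2$. With \eqref{eq:close}, this gives the first claim. It also bounds the change from $F$ to $F^i$ in the terms $j\ne i$, while the $i$th term changes by at most $8G\eta\le r_0/2$. Finally, $\sum_i|Y_i|\le(\epsilon+KA)r\le r/4$, which with the first claim gives the third.

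We bound $\E F^q$ in the manner of Chatterjee~\cite{Chatterjee}, using the identity
\[
F^q-\sum_iY_i'(F^i)^{q-1}=F^{q-1}\sum_i(Y_i-Y_i')+\sum_iY_i'\big(F^{q-1}-(F^i)^{q-1}\big).
\]
The left side has mean $\E F^q$. It is always at most $2$, since $|F|$, $|F^i|$ and $\sum_i|Y_i'|$ are at most $8aG\le1$. On $\mathcal E$ we bound the right side by \eqref{eq:three} and the mean value theorem. With $\mu=(\E F^q)^{1/q}$, this yields
\[
\mu^q\le r_0\mu^{q-1}+qrr_0(\mu+r_0)^{q-2}+r_0^q .
\]
If $\mu\ge qr_0$, the first and last terms are each at most $\mu^q/4$, and the middle term is at most $eqrr_0\mu^{q-2}$. In all cases, then, $\mu\le qr_0+\sqrt{2eqrr_0}$.

Markov's inequality gives $\P(|F|>e\mu)\le e^{-q}$. Let $\mathbf F$ be the vector formed by the $d$ coordinates. With probability at least $1-de^{-q}$,
\begin{equation}\label{eq:F}
|\mathbf F|\le C\big(\Lambda r_0+\sqrt{\Lambda r_0r}\big)\le a^2r+C\Lambda r_0 .
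\end{equation}

\paragraph{Contraction.}
Suppose that $\mathcal E$ and \eqref{eq:F} hold, and let $\delta_t=y_t-\tilde y_t$. By \eqref{eq:tube}, $|\delta_t-\delta_b|\le\epsilon r$. We can write $\nabla L(y_t)-\nabla L(\tilde y_t)=H_t\delta_t$ with symmetric $H_t$ satisfying $\lambda I\preceq H_t\preceq KI$. Then
\[
\delta_{b'}=\Big(I-\sum_t\alpha_tH_t\Big)\delta_b-\sum_t\alpha_tH_t(\delta_t-\delta_b)-\mathbf F .
\]
Using \eqref{eq:a}, $r=2|\delta_b|+r_0$ and $\Lambda r_0\le C_0\rho_b^2$, we obtain
\[
|\delta_{b'}|\le(1-\lambda a)|\delta_b|+(32K^2+1)a^2r+C\Lambda r_0\le(1-\lambda a/2)|\delta_b|+C\rho_b^2 .
\]
Also $\max_t|\delta_t|\le r$. So both claims of the lemma hold for this pair of $0$-paths.

\paragraph{Uniformity.}
Take a $(1/n)$-net of $\B_{2R}$ with at most $(1+4Rn)^d$ points. Require $\mathcal E$ and \eqref{eq:F} for every pair of net points. Require also $\Omega(y,2^jr_0)\le\epsilon2^jr_0$ for every net point $y$ and every integer $j\ge0$. By Lemma~\ref{lem:kinks} and a union bound, all of this holds with probability at least $1-e^{-10\Lambda}$ when $C_1$ and $C_0$ are large.

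Given a $u$-path $x$, let $y$ be the net point nearest to $x_b$, and choose $j$ with $2^jr_0\in[2(u+r_0),4(u+r_0)]$. By \eqref{eq:tube}, $\max_t|x_t-y_t|\le4(u+r_0)$. The triangle inequality now transfers both claims from net points to all $u$-paths. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

For a block, let $f(\theta)=\sum_iv_i[\ell(\theta;X_i)-\ell(0;X_i)]$. This function is convex and $AG$-Lipschitz, $f(0)=0$, and $\E f(\theta)\ge A\lambda R^2/2$ when $|\theta|=R$. Apply Hoeffding's inequality on a $\lambda R^2/(8G)$-net of this sphere, and extend outward by convexity. This gives
\begin{equation}\label{eq:f}
f(\theta)\ge A\lambda R^2/4\quad\text{for all }|\theta|\ge R,
\end{equation}
except with probability $Ce^{-c/\eta}$, where $c,C$ do not depend on $c_0$. As $1/\eta\ge\Lambda^3/c_0^2$, this probability is at most $e^{-10\Lambda}$ for small $c_0$. Assume \eqref{eq:f} for each of the at most $k$ blocks that start by time $k$.

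Within a block, $x_t=\theta_t+\zeta_t$ satisfies
\[
x_{t+1}=\proj_{\Theta+\zeta_t}\big(x_t-\alpha_tg_t(\theta_t)\big),
\]
and $\Theta+\zeta_t\supset\B_R$. Let $\nu_t$ be the residual of this projection and let $N=\sum_{t\in I}|\nu_t|$. Then $|\theta_t-\theta_b|\le c_0+AG+N$. By the subgradient inequality and the Lipschitz bound,
\[
\sum_{t\in I}\alpha_t\langle g_t(\theta_t),x_t\rangle\ge f(\theta_b)-AG(2c_0+AG+N).
\]
Summing \eqref{eq:proj} over the block, and using $AG\le R$ to cancel the terms in $N$, we get
\begin{align*}
|x_{b'}|^2&\le|\theta_b|^2-2f(\theta_b)+2AG(2c_0+AG+N)+A^2G^2-2RN\\
&\le|\theta_b|^2-2f(\theta_b)+A(4Gc_0+6aG^2).
\end{align*}
If $|\theta_b|\ge R$ and $c_0$ is small, then \eqref{eq:a} and \eqref{eq:f} give $|x_{b'}|^2\le|\theta_b|^2-a\lambda R^2/4$. We also have $|\theta_b|\le D+C$ and $|\theta_{b'}-x_{b'}|\le c_0$. For small $c_0$, it follows that $|\theta_{b'}|\le|\theta_b|-c$, with $c>0$ independent of $c_0$. If instead $|\theta_b|<R$, the iterates form a $0$-path and $|\theta_{b'}|\le2R$.

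Thus the block starts enter $\B_{2R}$ within a number of blocks that does not depend on $c_0$, and then remain there. For small $c_0$, this happens by time $t_1$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Each $\theta^S$ has the same law as $\theta$, so Lemma~\ref{lem:local} applies to it. By Hoeffding's inequality and $b'\le2k$, each block that starts by time $k$ satisfies
\begin{equation}\label{eq:zero}
\max_{b\le t\le b'}\Big|\sum_{b\le j<t}\alpha_jg_j(0)\Big|\le C\sqrt{\Lambda\eta}\le C\rho_b
\end{equation}
with probability at least $1-e^{-10\Lambda}$. Let $\mathcal G$ be the event that \eqref{eq:zero} and the conclusion of Lemma~\ref{lem:contract} hold for all these blocks, and that the conclusion of Lemma~\ref{lem:local} holds for all $\theta^S$ with $|S|\le2$. Then $\P(\mathcal G^c)\le4n^2ke^{-10\Lambda}\le n^{-2}$.

Work on $\mathcal G$, in a block starting at $b\in[t_1,k]$. Each $\theta^S$ stays in $\B_{3R}$, is never projected, and is a $4G\eta$-path. By Lemma~\ref{lem:contract}, $d_t=|\theta_t^S-\theta_t^{S'}|$ satisfies
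\[
d_{b'}\le(1-\lambda a/2)d_b+C\rho_b^2 .
\]
By \eqref{eq:slow}, $d_{t_1}\le4R\le C'\rho_{t_1}^2$ for a constant $C'\ge4C/(\lambda a)$. If $d_b\le C'\rho_b^2$, then $d_{b'}\le C'(1-\lambda a/4)\rho_b^2\le C'\rho_{b'}^2$. So the bound holds at all block starts, and the first claim of Lemma~\ref{lem:contract} extends it to the times between them.

By \eqref{eq:load} and \eqref{eq:zero}, the zero sequence is a $C\rho_b$-path. The same induction for the pair $(\theta^S,0)$, with $\rho_b$ in place of $\rho_b^2$, gives $|\theta_t^S|\le C_\star\rho_t$. \qed

\section{Proofs of Corollaries~\ref{cor:clt} and~\ref{cor:private}}\label{app:cor}

\paragraph{Corollary~\ref{cor:clt}.}
We check that each term on the right of \eqref{eq:main} is $o_P(n^{-1/2})$. Condition \eqref{eq:cond} gives $\sqrt n\rho^2\cp0$. Since $p_{\max}\le m/k+2/n=O_P(n^{-1}\log^{O(1)}n)$, we get $n\rho\,p_{\max}\cp0$. Finally,
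\[
\frac{n\rho^2}{(k\alpha_k)^2}=O_P\Big(\frac{\log^{O(1)}n}{k\alpha_k}\Big)\cp0 .
\]
Applying Theorem~\ref{thm:main} and Markov's inequality conditionally on the schedule and noise, we obtain $\sqrt n\,\mathcal R\cp0$.

Under the same conditioning, $\sqrt n\sum_ip_ig(0;X_i)$ is a sum of independent centered vectors bounded by $G\sqrt n\,p_{\max}\cp0$, and its covariance tends to $\kappa\Sigma$ in probability. By Lindeberg's theorem, its conditional characteristic function converges in probability to that of $\N(0,\kappa\Sigma)$. It therefore converges jointly with $\sqrt n\,\bar z$ to an independent pair. \qed

\paragraph{Corollary~\ref{cor:private}.}
Let $\mathsf g_t=[\theta_t-\proj_\Theta(\theta_t-\alpha_tg_t(\theta_t))]/\alpha_t$, so that $\theta_{t+1}=\theta_t-\alpha_t(\mathsf g_t+z_t)$. Release the sums $T_J=\sum_{t\in J}\mathsf g_t+N_J$ in order of $\max J$. The sums with $\max J\le t$ determine $\theta_1,\dots,\theta_{t+1}$.

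Suppose that the changed record is used $n_J$ times in $J$. Given the earlier releases, the mean of $T_J$ changes by at most $n_J\Delta$, because projection is nonexpansive. Moreover $\sum_Jn_J^2\le M^2(1+\log_2k)$. By adaptive composition~\cite{Mironov}, the R\'enyi divergence of order $q$ between the two outputs is at most $qM^2\Delta^2(1+\log_2k)/(2\sigma^2)$. For $q=1+2\varepsilon^{-1}\log\frac1\delta$ this equals $\varepsilon/2$. Conversion to approximate differential privacy~\cite{Mironov} adds $\log(1/\delta)/(q-1)=\varepsilon/2$.

Each partial sum $z_1+\dots+z_t$ is Gaussian with variance $O(\log^3n)$ per coordinate. Hence $s=O_P(\log^2n)$ and $\sqrt n\,\bar z\cp0$. As $m\le M$ and $p_i=1/n$, Corollary~\ref{cor:clt} applies with $\kappa=1$ and $\Gamma=0$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $X$ be uniform on $\{1,2\}$, and let $b_1=2$ and $b_2=-1$. On $\Theta=[-1,2]$ take $\ell(\theta;x)=\frac x2(\theta-b_x)^2$, and extend it by its tangent lines. Then $L'(\theta)=\frac32\theta$ on $\Theta$, so $\theta\opt=0$. Start at $\theta_1=1$. Each update $\theta\mapsto(1-x\alpha_t)\theta+x\alpha_tb_x$ is a convex combination, so the projection is never active.

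\paragraph{Mean.}
Suppose that the run of some record starts at time $u$, and let $u\le t\le u+M$. Put
\[
A=\sum_{u\le j<t}\alpha_j,\qquad P_x=\prod_{u\le j<t}(1-x\alpha_j),\qquad\bar P=\frac{P_1+P_2}2 .
\]
The record is independent of $\theta_u$, so
\[
\E\theta_t=\bar P\,\E\theta_u+Q/2,\qquad Q=1-2P_1+P_2,\qquad 1-\bar P\le\tfrac32\min\{1,A\}.
\]
Consider independent trials in which the $j$th is red with probability $\alpha_j$, blue with probability $\alpha_j$, and otherwise blank. By inclusion--exclusion, $Q$ is the probability that both colors appear, so $Q\ge0$. If $t-u\ge2$, the odd and the even trials each carry at least a quarter of $A$, because $\alpha_j/2\le\alpha_{j+1}\le\alpha_j$. Asking for a red odd trial and a blue even trial gives
\[
Q\ge(1-e^{-A/4})^2\ge\min\{1,A\}^2/25 .
\]

Let $\mu=\min\{1,M\alpha_k\}/75$. A complete run has $A\ge M\alpha_k$, and hence $Q/2\ge(1-\bar P)\mu$. By induction, $\E\theta_u\ge\mu$ at the start of every run. Within a run, if $A\le\frac13$ then $\bar P\ge\frac12$ and $\E\theta_t\ge\mu/2$. Otherwise $t-u\ge2$ and $\E\theta_t\ge\frac1{450}\ge\mu/6$. Thus $\E\bar\theta_k\ge\mu/6$.

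\paragraph{Variance.}
Changing $X_i$ changes the iterates by amounts $d_t\ge0$ with
\[
d_{t+1}\le(1-\alpha_t)d_t+6\alpha_t\ind\{t\text{ is in run }i\}.
\]
The sums $\alpha_j\sum_{t>j}\prod_{j<l<t}(1-\alpha_l)$ are bounded uniformly in $j$. Indeed, the terms with $t\le2j$ total at most $2$, by $\alpha_j\le2\alpha_t$ and telescoping, and for $t>2j$ the product is at most $\exp(-ct^{1-\beta})$. So $\sum_td_t\le CM$, and $\bar\theta_k$ changes by at most $C/n$. The Efron--Stein inequality gives $\mathrm{Var}(\bar\theta_k)\le C/n$. \qed

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

We follow the martingale approach of~\cite{PJ,ADJ}, with an empirical process bound in place of the empirical Hessian. Shrink $R$ so that \eqref{eq:osc2} holds for $|\theta|,r\le R$. Let
\[
h_n(\theta)=\frac1n\sum_ig(\theta;X_i),\qquad e_n(r)=\sup_{|\theta|\le r}|h_n(\theta)-h_n(0)-\nabla L(\theta)| .
\]
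We replace suprema by their measurable covers where necessary.

The bracketing maximal inequality~\cite[Corollary 19.35]{vdV} bounds the expected supremum of the empirical process over a class $\mathcal F$ with envelope $F$ by $C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(u,\mathcal F,L_2(P))}\,du$. Apply it to each coordinate of $g(\theta;\cdot)-g(0;\cdot)$ for $|\theta|\le r\le R$, with envelope $\omega(0,r;\cdot)$. By \eqref{eq:osc2}, for $\delta\le r$ a $\delta$-net of $\B_r$ gives $(3r/\delta)^d$ brackets of size $C\delta^{\chi/2}$. Hence
\begin{equation}\label{eq:brack}
\E[\sqrt n\,e_n(r)]\le Cr^{\chi/2}.
\end{equation}

Let $\mathcal A$ be the event that $\frac1n\sum_iG(X_i)^2\le B^2$ and $|h_n(0)|+e_n(R)\le B/\sqrt n$. Its probability tends to one as $B\to\infty$, uniformly in $n$. Fix $B$, let constants depend on it and on $\Sigma_z$, and take $n$ so large that $B/\sqrt n\le\lambda R/2$. We work on $\mathcal A$ and write $\E'$ for expectation given the sample.

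\paragraph{Size of the iterates.}
For $|\theta|\le R$ we have $\langle h_n(\theta),\theta\rangle\ge\lambda|\theta|^2-B|\theta|/\sqrt n$. For $|\theta|>R$, monotonicity of $h_n$ gives $\langle h_n(\theta),\theta\rangle\ge\lambda R|\theta|/2$. So for all $\theta$,
\[
\langle h_n(\theta),\theta\rangle\ge c|\theta|^2\ind\{|\theta|\le2D\}-C/n .
\]
Moreover, $|\theta_t|>2D$ implies $|\theta_t|\le2\alpha_{t-1}|z_{t-1}|$. Let $u_t=\E'|\theta_t|^2$, let $r_t^2=(1+\sigma_n^2)\alpha_t+1/n$, and let $\nu_t$ be the residual of the projection in \eqref{eq:iter}. With \eqref{eq:proj}, these bounds give
\begin{equation}\label{eq:drift}
u_{t+1}+2R\,\E'|\nu_t|\le(1-c\alpha_t)u_t+C\alpha_tr_t^2 ,
\end{equation}
where we may take $c\le1/\alpha_0$. Since $r_t^2/r_{t+1}^2\le1+1/t=1+o(\alpha_t)$, induction gives $u_t\le Cr_t^2$. Now divide \eqref{eq:drift} by $\alpha_t$ and sum by parts, using $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le\alpha_0^{-1}$. This gives
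\[
\frac1k\sum_{t\le k}\frac{\E'|\nu_t|}{\alpha_t}\le Cr_k^2 .
\]

\paragraph{Linearization.}
The variables $D_t=g_t(\theta_t)-g_t(0)-h_n(\theta_t)+h_n(0)$ are martingale differences given the sample, and
\[
H\theta_t+g_t(0)+z_t=\frac{\theta_t-\theta_{t+1}-\nu_t}{\alpha_t}-\big(h_n(\theta_t)-h_n(0)-H\theta_t\big)-D_t .
\]
Fix $r\le R$ and let $\omega_n^2=\frac1n\sum_i\omega(0,r;X_i)^2$. Separating the cases $|\theta_t|\le r$ and $|\theta_t|>r$ gives, for a constant $C_r$ depending on $r$,
\[
|h_n(\theta_t)-h_n(0)-H\theta_t|\le e_n(r)+C_r|\theta_t|^2,\qquad\E'|D_t|^2\le\omega_n^2+C_ru_t .
\]
Together with \eqref{eq:abel}, these imply
\[
\sqrt n\,\E'|\mathcal R|\le\frac{C\sqrt n\,r_k}{k\alpha_k}+C_r\sqrt n\,r_k^2+\sqrt n\,e_n(r)+\sqrt{\frac nk}\,(\omega_n+C_rr_k).
\]
By hypothesis $\sqrt n\,r_k^2\to0$, $n/k$ is bounded, and
\[
\frac{nr_k^2}{(k\alpha_k)^2}=\frac{n(1+\sigma_n^2)}{k}\cdot\frac1{k\alpha_k}+\frac1{(k\alpha_k)^2}\to0 .
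\]
By \eqref{eq:osc2} and \eqref{eq:brack}, $\limsup_n\sqrt n\,\E[|\mathcal R|\ind_{\mathcal A}]\le Cr^{\chi/2}$. Letting $r\to0$ and then $B\to\infty$ shows that $\sqrt n\,\mathcal R\cp0$.

\paragraph{The limit.}
We have shown that
\[
-\sqrt n\,H\bar\theta_k=\sqrt n\,h_n(0)+\sqrt{\frac nk}\,\frac1{\sqrt k}\sum_{t\le k}\big(g_t(0)-h_n(0)\big)
+\sqrt{\frac{n\sigma_n^2}k}\,\frac1{\sqrt k}\sum_{t\le k}Z_t+o_P(1).
\]
The first term depends only on the sample and converges to $\N(0,\Sigma)$. Given the sample, the summands of the second term are i.i.d.\ and centered. By the strong law, almost surely their covariance tends to $\Sigma$ and they satisfy Lindeberg's condition. So the second term converges conditionally to $\N(0,\Sigma/\gamma)$. The third term is independent of the first two and converges to $\N(0,\tau^2\Sigma_z)$. The three terms therefore converge jointly to independent limits, which proves the theorem. \qed

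\end{document}
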